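# Optimal Rates in Autonomous Airborne Source Search: Dual Control for a Three-Dimensional Point Release

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how fast a mobile sensor can reach an unknown point release in three dimensions. The concentration is an inverse-distance peak of unknown strength plus an unknown bounded remainder, which covers the isotropic plume. Readings have Gaussian noise, without dropouts or saturation. The agent knows its position, has no step limit, and suffers independent zero-mean control errors of variance at most a known $\rho^2$. A dual controller with parallel estimators is shown to converge globally, with no excitation or contraction condition. At any fixed confidence level, it reaches an accuracy $\varepsilon$ above a constant multiple of $\rho$ in $\log_\lambda\log(1/\varepsilon)+O(1)$ steps, where $\lambda=1.2207\ldots$ solves $\lambda^4=\lambda+1$. No policy can save more than a constant number of steps. The mean-square error tends to the variance of the control error. For isotropic Gaussian control errors, the minimax excess over this variance at step $k$ has order $\rho^4k^{-4/3}+e^{-\Theta(k)}$, and the same controller attains it.

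## I. Introduction

A hazardous airborne release must be located before it can be contained, and mobile sensors allow this to be done without exposing people to it. Information-theoretic planners, such as Infotaxis [1] and Entrotaxis [2], choose each movement for what it is expected to reveal. Chen *et al.* [3] treated the task as a control problem, called Dual Control for Exploration and Exploitation (DCEE), in which a movement serves both to approach the estimated source and to improve the estimate.

The closest earlier work is that of Li, Chen and Yang [4], who replaced the particle filter of DCEE by concurrent gradient estimators. Their main result [4, Theorem 2] states that the agent position $p_k$ approaches a neighbourhood of the source $s$ at a geometric rate, with

$$\lim_{k\to\infty}\mathbb E|p_k-s|^2\le\frac{\bar\nu^2+\varrho^2}{1-\gamma}.\tag{1}$$

Here $\bar\nu$ bounds the gradient of the exploration term, $\varrho^2$ bounds a noise variance, and $\gamma$ is a contraction factor. The theorem assumes that averaged Hessians make both the estimator and the planner contract along the trajectory. These conditions involve the unknown source and play the role of persistent excitation.

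Convergence analyses have since been given for cooperative [5], multistep [6] and accelerated [7] versions of DCEE, and local convergence has been proved for a Gauss–Newton solver of the planning subproblem [8]. Outside DCEE, Rolf *et al.* [9] obtained sample complexity bounds for finding the strongest emitters among finitely many locations. Banerjee and Ghosh [10] derived exponential convergence of a search direction from an assumed exponential bound on a Kalman filter. To our knowledge, these works identify neither the best transient nor the best steady-state rate for the model of [4].

In this paper both are found, for an agent with exact positioning, unrestricted steps and a sensor without dropouts or saturation. The controller is different from the gradient law of [4]. It uses the pole of the concentration field, near which wind, decay and sensor noise are all bounded perturbations.

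Several ingredients are known. Eliminating an unknown source strength by ratios of readings and intersecting the resulting spheres appears in Li and Hu [11]. Recurrences of the type that defines $\lambda$ occur in successive interpolation [12, Ch. 3]. Non-standard rates for locating a singularity have been studied with passive observations [13], [14]. Occasional random probing is the familiar $\varepsilon$-greedy device [15].

The contributions are as follows.

1. The trajectory conditions behind (1) are removed, and the residual error is reduced to the variance of the control error, which is the least possible. Only prior bounds on the source and environment are used.
2. The geometric transient is improved, after a random delay with an exponential tail, to a doubly exponential one of order $\lambda$. This order is proved optimal among all policies when the release rate is unknown.
3. Matching upper and lower bounds are given for the excess mean-square error. Its polynomial term is $\rho^4k^{-4/3}$ for isotropic Gaussian control errors, and $k^{-4/7}$ in the worst case over the admitted error laws and fields.

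Section II formulates the problem. Section III presents the controller and its convergence analysis. Section IV proves the lower bounds, and Section V concludes.

## II. Problem Formulation

### A. Agent Modelling

Write $|\cdot|$ for the Euclidean norm and $\mathbb B(x,r)$ for a closed ball in $\mathbb R^3$. The agent obeys

$$p_k=\bar p_k+w_k,\qquad \bar p_k=p_{k-1}+u_{k-1},\qquad k\ge1,$$

where $\bar p_k$ is the commanded waypoint. As in the convergence analysis of [4], the position is observed and no constraint on inputs or positions is enforced.

**Assumption 1.** The errors $w_k$ are independent, $\mathbb Ew_k=0$, and $\mathbb E|w_k|^2\le\rho^2$ for a known $\rho\in[0,1]$.

We speak of *Gaussian control errors* when $w_k\sim\mathcal N(0,\rho^2I_3/3)$ with $\rho>0$.

### B. Dispersion Modelling

The search region $\Omega$ is known, compact and convex. The source lies in $S=\{s:\mathbb B(s,3)\subset\Omega\}$, which is assumed to have non-empty interior. With $\theta=(s,a)$, the isotropic plume of [1], [4] is

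$$M_\theta(p)=\frac{a}{|p-s|}\exp\big(-\kappa|p-s|-\omega^{\mathsf T}(p-s)\big).\tag{2}$$

In the notation of [4], $a=q/(4\pi\zeta_{s1})$ is the scaled release rate, $\omega$ is the wind velocity divided by $2\zeta_{s1}$, and $\kappa^2=|\omega|^2+1/(\zeta_{s1}\zeta_{s2})$. Since $|\omega|<\kappa$,

$$0\le \frac a{|p-s|}-M_\theta(p)\le2a\kappa.\tag{3}$$

The controller needs only this property.

**Assumption 2.** For known $A>1$ and $H>0$, the measurable field $M$ satisfies $\big|M(p)-a/|p-s|\big|\le H$ for all $p\ne s$, with unknown $s\in S$ and $a\in[1,A]$.

The normalisations $\rho\le1$ and $a\ge1$ are choices of units.

### C. Sensor Modelling

The reading at step $k$ is $z_k=M(p_k)+v_k$, with $M(s)=+\infty$. The $v_k$ are independent $\mathcal N(0,\sigma^2)$ variables, with $\sigma>0$ known, and are independent of the control errors. We put

$$\xi_k=H+|v_k|,\qquad \xi_k^*=\max_{j\le k}\xi_j,$$

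so that $z_k$ is within $\xi_k$ of $a/|p_k-s|$.

### D. Objective Function Construction

A *policy* chooses $\bar p_k$ from earlier positions and readings, possibly with independent randomisation. Its excess mean-square error is

$$J_k=\mathbb E|p_k-s|^2-\mathbb E|w_k|^2=\mathbb E|\bar p_k-s|^2\ge0.$$

An agent that knows the source has $J_k=0$.

The constants $C,c>0$ may change from line to line. They depend only on $\Omega,A,H,\sigma$, and in Section IV also on $\kappa,\omega$. In particular, they do not depend on $\rho$.

## III. Concurrent Estimation for Dual Control with Optimal Rates

### A. Framework of the Controller

*Four-point estimate.* Take a point $m$ and samples $(x_i,y_i)$, $i=0,\dots,3$, where $x_i$ is a position and $y_i$ is its reading. If $0<y_0<y_i<\infty$ for $i=1,2,3$, the equations

$$y_i|x-x_i|=y_0|x-x_0|,\qquad i=1,2,3,\tag{4}$$

describe three spheres. Let $\Phi(m;\text{samples})$ be their common point nearest to $m$, with a fixed rule for ties. If the inequalities fail or there is no common point, let $\Phi=m$.

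*Approach radii.* Let $\lambda>1$ solve $\lambda^4=\lambda+1$, and put

$$b=2000(A+H+\sigma),\qquad R_j=b^{-j-7}e^{-\lambda^j},\qquad \bar R_j=\max\{R_j,200\rho\}.$$

Then

$$R_{j+1}\le R_j/b,\qquad R_{j+1}=b^{j+1}R_{j-3}R_{j-2}.\tag{5}$$

Let $N$ be the least $j\ge1$ with $R_j<200\rho$, and $N=\infty$ if $\rho=0$. If this index is at most $4$, the approach phase below is omitted and we set $N=T=0$. Let $d_1,d_2,d_3$ be the coordinate vectors, extended by $d_{j+3}=d_j$.

*Parallel estimators.* One estimator runs from step 1 for each dyadic scale $r\in\{1,\frac12,\frac14,\dots\}$. It becomes *anchored* at the first reading of at least $200A/r$, and records the position $m^r$ of that reading. It then stores the first later sample in each of the balls

$$\mathbb B(m^r+20rd_1,r/100),\qquad \mathbb B(m^r+rd_i,r/100),\quad i=1,2,3.\tag{6}$$

Once it has all four, it is *complete* and outputs $s^r=\Phi(m^r;\text{these samples})$.

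Let $\alpha_k$ and $\gamma_k$ be the smallest anchored and complete scales after step $k$, each equal to $1$ if there is none. The nominal uncertainty is

$$U_k=\min\{\alpha_k,\gamma_k^2\}.$$

The estimate $\hat s_k$ is obtained by projecting $s^{\gamma_k}$ onto $\mathbb B(m^{\alpha_k},\alpha_k/100)$ and then onto $\Omega$. A fixed point of $\Omega$ replaces $s^{\gamma_k}$ if no estimator is complete, and the first projection is omitted if none is anchored. An infinite reading reveals $s$, after which we set $\hat s_k=s$ and $\alpha_k=U_k=0$.

**Algorithm 1.**

*Approach phase.* An *attempt* draws $m_1$ uniformly from $\Omega$ and performs stages $j=1,\dots,N$. An aborted attempt is followed by a new one. Stage $j$ is as follows.

1. Command $m_j+\bar R_jd_j$. Repeat the command until the agent lands within $\bar R_j/100$ of it, and call the accepted sample $(x_j,y_j)$.
2. Abort if $y_j<1/(2\bar R_j)$.
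3. If $j<4$, put $m_{j+1}=m_j$. If $4\le j<N$, put $m_{j+1}=\Phi(m_j;(x_i,y_i)_{i=j-3}^{j})$, and abort if $|m_{j+1}-m_j|>R_j/200$.

Let $T$ be the step at which stage $N$ is passed, with $T=\infty$ if $\rho=0$.

*Holding phase.* For $k\ge T$, with probability $U_k^2$ draw $\bar p_{k+1}$ uniformly from $\Omega$. Otherwise put $\bar p_{k+1}=\hat s_k$.

**Remark 1.** In the holding phase, the expected cost of exploration is $O(U_k^2)$, which is also the nominal cost of exploiting the current estimate. Each estimator stores five samples and evaluates $\Phi$ at most once.

### B. Convergence Analysis

We begin with the accuracy of the four-point estimate.

**Lemma 1.** *Let $n_0$ be a unit vector and let $n_1,n_2,n_3$ be orthonormal. Let $r_0\ge20r_1$, $r_1\ge r_2\ge r_3>0$ and $500Kr_0r_1\le r_3$. Suppose that $|m-s|\le r_3/100$ and, for $i=0,\dots,3$,*

$$|x_i-s-r_in_i|\le r_i/50,\qquad \big|y_i-a/|x_i-s|\big|\le K.$$

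*Then $|\Phi-s|\le5Kr_0r_1$.*

*Proof:* Put $t_i=|x_i-s|\in[0.98r_i,1.02r_i]$. Since $Kr_0\le1/500$, we have $|y_it_i-a|\le Kt_i\le0.01$. Hence all $y_i$ are positive, and $y_0/y_i<0.06$ for $i\ge1$. Define

$$F_i(x)=|x-x_i|-\frac{y_0}{y_i}|x-x_0|,\qquad \Psi(x)=x+\sum_{i=1}^3F_i(x)n_i.$$

The fixed points of $\Psi$ are the solutions of (4).

On $B_0=\mathbb B(s,0.03r_3)$, the vector $(x_i-x)/r_i$ is within $0.05$ of $n_i$, so its normalisation is within $0.1$ of $n_i$. Thus $|\nabla F_i+n_i|\le1/5$, and $\Psi$ has Lipschitz constant at most $\sqrt3/5<1/2$ on $B_0$. Moreover,

$$|F_i(s)|=\frac{|y_it_i-y_0t_0|}{y_i}\le\frac{K(t_i+t_0)t_i}{0.99}\le1.2Kr_0r_1,$$

so $|\Psi(s)-s|\le2.5Kr_0r_1$. Therefore $\Psi$ maps $\mathbb B(s,5Kr_0r_1)\subset\mathbb B(s,r_3/100)$ into itself. It has a fixed point $x^*$ there, and no other in $B_0$. Finally, $|\Phi-m|\le|x^*-m|\le0.02r_3$, so $\Phi\in B_0$ and $\Phi=x^*$. ∎

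Let the *delay* $\tau$ be the number of steps in aborted attempts plus the number of rejected landings in the attempt that is never aborted. Thus $T=\tau+N$.

**Lemma 2.** *Under Assumptions 1 and 2, $\mathbb P(\tau>t)\le Ce^{-ct}$. For integers $t\ge0$ and $k\ge t+2$,*

$$\mathbb P\big(k\le T,\ |\bar p_k-s|>8AR_{k-t-1}\big)\le Ce^{-ct}+C(t+1)R_{k-t-1}.\tag{7}$$

*Proof:* We may assume $N\ge5$. Consider one attempt, conditionally on all that precedes it.

A landing at stage $j$ is rejected with probability at most $q_j=10^4\rho^2/\bar R_j^2\le1/4$, and $\sum_{j\le N}q_j\le1$. Comparison with independent geometric variables shows that the number $W$ of rejections satisfies $\mathbb E2^W\le\prod_j(1+2q_j)\le e^2$.

Call stage $j$ *quiet* if its accepted sample has $\xi\le b^j$. Acceptance does not depend on the sensor noise of that sample. By Chebyshev's inequality, stage $j$ is therefore reached and not quiet with probability at most $4^{-j}$. Call the stage *centred* if $|m_j-s|\le R_j/100$, and *sharp* if $|m_j-s|\le R_j/400$. Two facts hold.

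- A centred, quiet stage passes the test in line 2, because $|x_j-s|\le1.02\bar R_j$ and $b^j\le1/(4\bar R_j)$.
- If $4\le j<N$ and stages $j-3,\dots,j$ are centred and quiet, then Lemma 1 with $K=b^j$ and (5) give $|m_{j+1}-s|\le5R_{j+1}/b\le R_{j+1}/400$. If stage $j$ is also sharp, it passes the test in line 3.

By induction, the attempt is never aborted if it reaches a sharp stage $j\ge4$, the three preceding stages are centred, and all stages from $j-3$ onwards are quiet. In particular, it is never aborted if $|m_1-s|\le R_4/400$ and every stage is quiet. This has probability at least a constant $\pi_0>0$.

We next show that late aborts are rare. If stage $j<N$ is passed and its sample has $\xi\le1/(4R_j)$, then line 2 gives

$$|x_j-s|\le4AR_j,\qquad |m_j-s|\le6AR_j.\tag{8}$$

Suppose that stage $j$ is passed, where $5\le j<N$, and that all stages from $j-4$ onwards are quiet. For $j-4\le i<j$, (8) and the tests in line 3 yield

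$$|m_i-s|\le\frac{6AR_i}{b}+\sum_{l\ge i}\frac{R_l}{200}\le\frac{R_i}{100}.$$

The second fact, applied at $j-1$, shows that stage $j$ is sharp. So the attempt is never aborted. An abort later than stage $j$ thus has probability at most $C4^{-j}$.

Together with the bound on $W$, this shows that the length $Y$ of the attempt satisfies $\mathbb P(\text{abort},Y>t)\le Ce^{-ct}$. Since $\mathbb P(\text{abort})\le1-\pi_0$, a sufficiently small $c$ gives $\mathbb E[e^{cY};\text{abort}]\le1-\pi_0/2$. Summing over the number of aborted attempts gives $\mathbb Ee^{c\tau}\le2e^2/\pi_0$, which proves the first claim.

On $\{\tau\le t,\ k\le T\}$, step $k$ belongs to a stage $j\ge k-t$ of the last attempt. Stage $j-1$ was passed at one of the steps $k-t-1,\dots,k-1$. If $\xi\le1/(4R_{k-t-1})$ at all these steps, then (8) gives

$$|\bar p_k-s|\le6AR_{j-1}+R_{j-1}/200+\bar R_j\le8AR_{k-t-1}.$$

Markov's inequality at these $t+1$ steps proves (7). ∎

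Let $K_r$ be the largest value of $\xi$ among the samples that estimator $r$ stores in the balls (6). Put $K_r=0$ if there are none or if $r$ is not dyadic. Each such sample is selected using only its position and earlier data, so

$$\mathbb EK_r^4\le4\,\mathbb E\xi_1^4\le C.\tag{9}$$

**Lemma 3.** *An anchor set by step $k$ at a scale $r\le1/\xi_k^*$ satisfies $|m^r-s|\le r/100$. If $\alpha_k<1$ and $\alpha_k\xi_k^*\le1$, then $|\hat s_k-s|\le\alpha_k/50$. If $U_k<1$ and $\sqrt{U_k}\,\xi^*_k\le1$, the same bound holds, and also*

$$|\hat s_k-s|\le\big(1+200K_{\sqrt{U_k}}\big)U_k.\tag{10}$$

*Proof:* The anchor satisfies $a/|m^r-s|\ge200A/r-1/r\ge100A/r$, which is the first claim. Under the second hypothesis, $s$ thus belongs to both sets onto which we project. Hence $|\hat s_k-s|\le\alpha_k/50$, and $|\hat s_k-s|\le|s^{\gamma_k}-s|$ if some estimator is complete.

Since $\alpha_k\le\gamma_k\le1$, we have $\alpha_k\le\sqrt{U_k}$, so the third hypothesis implies the second. This proves (10) when $U_k=\alpha_k$. Otherwise $U_k=r^2$ with $r=\gamma_k$. If $10^4K_rr\le1$, Lemma 1 with radii $(20r,r,r,r)$ gives $|s^r-s|\le100K_rr^2$. If not, then $\alpha_k/50\le r/50\le200K_rr^2$. ∎

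We can now bound the estimation error in closed loop.

**Theorem 1.** *Let Assumptions 1 and 2 hold with $\rho>0$, and apply Algorithm 1. For $k\ge1$, the quantity $Q_k=\mathbb E[\,|\hat s_k-s|^2+U_k^2;\ T\le k\,]$ satisfies*

$$Q_k\le C\min\{\rho^2,k^{-4/7}\}.$$

*For Gaussian control errors, also $Q_k\le C\rho^4k^{-4/3}+Ce^{-ck}$.*

*Proof:* Put $L=200/R_4$. If the approach phase is performed, its last reading is at least $1/(400\rho)$, so $\alpha_T\le160000A\rho\le L\rho$. If it is omitted, then $L\rho\ge1$. In both cases,

$$U_j\le\alpha_j\le L\rho\qquad(j\ge T).\tag{11}$$

*Step 1: early times.* For $k\le1/\rho$, Lemma 3 and (11) give

$$Q_k\le C\rho^2+C\,\mathbb P\big(\xi_k^*>1/(L\rho)\big)\le C\rho^2+Ck\rho^3\le C\rho^2,$$

the case $L\rho\ge1$ being trivial. If $N>0$, then $200\rho\le R_{N-1}\le e^{-N}$. Hence $8N\le1/\rho$, and $Q_k\le C\rho^2\le Ce^{-k/4}$ for $k<8N$. It remains to treat $k\ge8N$. We may also take $k\ge8$, because $N=0$ implies $\rho\ge1/L$.

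Put $x=k+1/\rho$ and $n=\lfloor k/2\rfloor$. Let $r_*$ be the largest dyadic number not exceeding $x^{-1/10}/25$, and define

$$V=\{T\le k/4,\ \xi_k^*\le1/r_*\}.$$

Lemma 2 and the Gaussian tail bound give $\mathbb P(V^c)\le Ce^{-ck}+Cx^{-6}$.

*Step 2: progress by exploration.* Fix a dyadic $r\le r_*$. While estimator $r$ is incomplete, define its *target* to be $\mathbb B(s,r/(201A))$ if it is not anchored, and the first unvisited ball in (6) otherwise. The target has volume at least $cr^3$. By Lemma 3, the target after step $j$ lies in $\mathbb B(s,21r)\subset\mathbb B(s,1)$ whenever $\xi_j^*\le1/r_*$. On $V$, a landing in the first target by step $k$ gives a reading of at least $200A/r$. Five landings in the successive targets therefore force $U\le r^2$.

We use the following fact. Suppose that, for $l$ consecutive indices $j$, a hit at step $j+1$ has conditional probability at least $\pi$ on an event $E_j$ determined by step $j$. Then

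$$\mathbb P(\text{all }E_j\text{ occur and there are at most four hits})\le16e^{-\pi l/2}.\tag{12}$$

Indeed, successive conditioning gives $\mathbb E[2^{-\#\text{hits}}\prod_j1_{E_j}]\le(1-\pi/2)^l$.

After a uniform waypoint, the position has density at least $\mathbb P(|w_{j+1}|\le2)/\operatorname{vol}\Omega\ge3/(4\operatorname{vol}\Omega)$ on $\mathbb B(s,1)$. On $E_j=\{T\le j,\ \xi_j^*\le1/r_*,\ U_j>r^2\}$, such a waypoint is chosen with probability at least $r^4$. The target is then hit with probability at least $cr^7$. Since $U_j$ is non-increasing, (12) for $k/4\le j<n$ gives

$$\mathbb P(V,\ U_n>r^2)\le Ce^{-ckr^7}.\tag{13}$$

*Step 3: summation over scales.* Let $V'=V\cap\{U_n\le r_*^2\}$. If $L\rho\le r_*^2$, then $V'=V$ by (11). Otherwise $1/\rho\le Cx^{1/5}$, which implies $x\le Ck$ and $kr_*^7\ge cx^{3/10}$. In either case, (13) gives

$$\mathbb P(V'^c)\le Ce^{-ck}+Cx^{-6}\le Ce^{-ck}+C\rho^4k^{-2}.$$

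The bound (10) holds on $V'$. By (9) and the Cauchy–Schwarz inequality,

$$Q_k\le Ce^{-ck}+C\rho^4k^{-2}+C\sum_u u^2\,\mathbb P(V',\ U_k=u)^{1/2},\tag{14}$$

where $u$ runs over the dyadic numbers not exceeding $\min\{r_*^2,L\rho\}$. The sum is at most $C\rho^2$. As $e^{-ck}\le C\rho^2$ for $k>1/\rho$, this and Step 1 prove $Q_k\le C\rho^2$.

For each $u$, choose a dyadic $r$ with $u/4\le r^2<u$. By (13), the sum is also at most

$$C\sum_uu^2e^{-cku^{7/2}}\le Ck^{-4/7}.$$

*Step 4: progress by control errors.* Now let the control errors be Gaussian, and let $r\le\min\{r_*,\rho\}$ be dyadic. On $E_j\cap\{U_j\le r_*^2\}$, the next waypoint is $\hat s_j$ with probability at least $1/2$. Also $|\hat s_j-s|\le L\rho/50$, by Lemma 3 and (11). The target lies within $C\rho$ of $\hat s_j$, so it is hit with probability at least $c(r/\rho)^3$. Applying (12) for $n\le j<k$ yields

$$\mathbb P(V',\ U_k>r^2)\le Ce^{-ck(r/\rho)^3}.$$

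The terms of (14) with $u\le\rho^2$ therefore sum to at most

$$C\sum_uu^2e^{-ck(u/\rho^2)^{3/2}}\le C\rho^4k^{-4/3}.$$

Terms with $u>\rho^2$ occur only if $\rho<r_*$. A dyadic $r\in(\rho/2,\rho]$ then bounds their sum by $Ce^{-ck}$. ∎

The main result concerns the agent itself.

**Theorem 2.** *Under Assumptions 1 and 2, Algorithm 1 has the following properties for every initial position and every $k\ge1$.*

*(a) For $0<\varepsilon\le1/e$,*

$$\mathbb P(|p_k-s|>\varepsilon)\le\frac{C\rho^2}{\varepsilon^2}+C\exp\Big[-c\Big(k-\log_\lambda\log\frac1\varepsilon\Big)\Big].$$

*If $\rho=0$, then almost surely $|p_k-s|\le\exp(-\lambda^{k-\tau})$ for all large $k$.*

*(b) $\mathbb E|p_k-s|^2\le\mathbb E|w_k|^2+C\min\{\rho^2,k^{-4/7}\}+Ce^{-ck}$.*

*(c) For Gaussian control errors, $\mathbb E|p_k-s|^2\le\rho^2+C\rho^4k^{-4/3}+Ce^{-ck}$.*

*Proof:* All waypoints are within distance $1$ of $\Omega$, so we may assume $k\ge4$. The holding rule gives

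$$\mathbb E[\,|\bar p_k-s|^2;\ T<k\,]\le CQ_{k-1},\tag{15}$$

and the left side vanishes if $\rho=0$. Taking $t=\lfloor k/2\rfloor-1$ in (7) gives $\mathbb E[\,|\bar p_k-s|^2;\ k\le T\,]\le Ce^{-ck}$. Parts (b) and (c) now follow from Theorem 1.

For (a), put $n_\varepsilon=\log_\lambda\log(1/\varepsilon)$. We may assume $k\ge n_\varepsilon+4$. Take $t=\lfloor(k-n_\varepsilon)/2\rfloor-1$. Then $k-t-1\ge n_\varepsilon+t$, so $R_{k-t-1}\le b^{-t-7}\varepsilon$. By (7),

$$\mathbb P(k\le T,\ |\bar p_k-s|>\varepsilon/2)\le Ce^{-ct}.$$

The events $\{T<k,\ |\bar p_k-s|>\varepsilon/2\}$ and $\{|w_k|>\varepsilon/2\}$ each have probability at most $C\rho^2/\varepsilon^2$, by (15), Theorem 1 and Assumption 1. This proves the probability bound.

If $\rho=0$, step $k>\tau$ is stage $k-\tau$ of the last attempt. Almost surely $\xi_k\le k$ for all large $k$, and (8) then gives $|p_k-s|\le4AR_{k-\tau}\le\exp(-\lambda^{k-\tau})$ for all large $k$. ∎

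**Remark 2.** In contrast with (1), the limiting error in Theorem 2 contains no exploration term, no sensor noise term and no amplification factor. For Gaussian control errors, $\sum_kJ_k\le C$. The total loss relative to an agent that knows the source is therefore finite over an infinite horizon.

## IV. Limits on Search Performance

The bounds in this section hold for every policy, including that of [4]. Except in Theorem 4(c), the field is exactly the plume (2), and the policy may know $\kappa$ and $\omega$. By (3), Theorem 2 applies to this field when $H\ge2A\kappa$.

### A. Optimality of the Order $\lambda$

The proof moves $(s,a)$ in a way that keeps the singular parts of the latest readings fixed. With three readings, this motion degenerates near the circle through the three sampling points. We must therefore also show that a policy can rarely place that circle very close to the source. The next lemma serves both purposes. Write $d\theta=ds\,da/a$.

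**Lemma 4.** *Let $0<\varepsilon\le h$. Suppose that either*

1. *$\Pi$ is a pair of distinct points and $X$ is a circle or line, or*
2. *$\Pi$ is a circle or line and $X$ is a point.*

*Let $E$ be a measurable set of parameters on which $\operatorname{dist}(s,\Pi)\ge h$ and $\operatorname{dist}(s,X)\le\varepsilon$. Let $f,g\ge0$ be measurable, with $f(\theta)\le g(\theta')$ whenever $\theta\in E$ and*

$$|s'-s|\le h/2,\qquad \frac{a'}{|s'-p|}=\frac a{|s-p|}\quad\text{for all }p\in\Pi.\tag{16}$$

*Then $\int_Ef\,d\theta\le C(\varepsilon/h)\int g\,d\theta$, with an absolute constant $C$.*

*Proof:* Place the origin at a point of $\Pi$ and change variables to $y=s/|s|^2$ and $\mu=a/|s|$. Then $d\theta=|y|^{-6}dy\,d\mu/\mu$. For $p\ne0$ and $p^*=p/|p|^2$,

$$|y-p^*|=\frac{|s-p|}{|s||p|},\qquad \frac a{|s-p|}=\frac{\mu}{|p||y-p^*|}.\tag{17}$$

The image of $\Pi\setminus\{0\}$ is a point in case 1, and is dense in a line in case 2. Let $O(y)$ be the orbit of $y$ under rotations about that point or line. It is a sphere of dimension $\nu=2$ or a circle of dimension $\nu=1$, respectively. Moving along $O(y)$ with $\mu$ fixed preserves the equalities in (16).

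Let $\theta\in E$. Since $|p|\le|s|+|s-p|$ and both summands are at least $h$, (17) shows that $O(y)$ has radius at least $h|y|^2/2$. Hence the cap

$$Z(y)=O(y)\cap\mathbb B(y,h|y|^2/4)$$

has $\nu$-dimensional measure at least $c(h|y|^2)^\nu$. As $h|y|\le1$, each $y'\in Z(y)$ satisfies $3/4\le|y'|/|y|\le5/4$. It also satisfies $|s'-s|=|y'-y|/(|y||y'|)\le h/3$. Thus $f(y,\mu)$ is at most the average of $g(\cdot,\mu)$ over $Z(y)$.

Fix $(y',\mu)$, and let $Z'$ be the set of $y$ with $(y,\mu)\in E$ and $y'\in Z(y)$. The corresponding points $s$ lie in $\mathbb B(s',h)$ and within $\varepsilon$ of $X$. A circle or line has length at most $4\pi h$ inside $\mathbb B(s',2h)$. In both cases, these points can therefore be covered by $C(h/\varepsilon)^{\nu-1}$ sets of diameter $\varepsilon$. By (17), $Z'\subset O(y')$ is covered by equally many sets of diameter $C\varepsilon|y'|^2$. Its measure is at most

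$$C(h/\varepsilon)^{\nu-1}(\varepsilon|y'|^2)^\nu=C(\varepsilon/h)(h|y'|^2)^\nu.$$

Integrate the bound for $f$ over an orbit $O$ and exchange the order of integration. Since $|y|$ and $|y'|$ are comparable, this gives

$$\int_O1_Ef\,|y|^{-6}\le C\frac\varepsilon h\int_Og\,|y'|^{-6}.$$

Integration over the orbits, in spherical or cylindrical coordinates, and over $\mu$ proves the lemma. ∎

**Theorem 3.** *Let the field be (2), and let $\theta$ be drawn from the normalised measure $d\theta$ on $S\times[1,A]$. For each $\delta\in(0,1)$ there is $\beta<\infty$ such that, for every policy and all control errors satisfying Assumption 1, including $w_k\equiv0$,*

$$\mathbb P\big(|p_k-s|\ge e^{-\beta\lambda^k}\text{ for all }k\ge1\big)\ge1-\delta.$$

*Proof:* Condition on the control errors and on the randomisation of the policy. Then $p_j$ is a function of $z_1,\dots,z_{j-1}$.

For a constant $D>1$ chosen below, put

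$$\ell_j=D^{2j+12}e^{-\beta\lambda^j},\qquad \Delta_k=\ell_{k-3}\ell_{k-2}=D^{2k}\ell_{k+1}.$$

The last equality uses $\lambda^4=\lambda+1$. For $\beta$ large in terms of $D$, we have $\ell_1\le1$ and $\ell_{j+1}\le D^{-2j}\ell_j/2$ for all $j\ge1$. In particular, $\Delta_k\le\ell_k/2$. Let

$$G_k=\{|p_j-s|\ge\ell_j\text{ for all }j\le k\}.$$

It suffices to prove $\mathbb P(\bigcap_kG_k)\ge1-\delta$.

Fix $k\ge4$. Let $\Gamma_k$ be a circle or line through $p_{k-2},p_{k-1},p_k$, chosen by a fixed rule if it is not unique. It depends only on $z_1,\dots,z_{k-1}$. The event $G_k\setminus G_{k+1}$ is contained in the union of

$$\begin{aligned}
E^{(1)}&=G_{k-1}\cap\{\operatorname{dist}(s,\Gamma_k)\le D^{-k}\Delta_k\},\\
E^{(2)}&=G_k\cap\{\operatorname{dist}(s,\Gamma_k)\ge D^{-k}\Delta_k,\ |s-p_{k+1}|\le\ell_{k+1}\}.
\end{aligned}$$

For fixed $z=(z_1,\dots,z_n)$, each is a set of parameters in $S\times[1,A]$. We apply Lemma 4 with the following data.

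| Event | $n$ | $\Pi$ | $X$ | $h$ | $\varepsilon$ |
|---|---|---|---|---|---|
| $E^{(1)}$ | $k-1$ | $\{p_{k-2},p_{k-1}\}$ | $\Gamma_k$ | $\Delta_k$ | $D^{-k}\Delta_k$ |
| $E^{(2)}$ | $k$ | $\Gamma_k$ | $p_{k+1}$ | $D^{-k}\Delta_k$ | $\ell_{k+1}$ |

If $p_{k-2}=p_{k-1}$ in the first row, add to $\Pi$ a point at distance $\Delta_k$ from them. Then $\operatorname{dist}(s,\Pi)\ge\ell_{k-1}-\Delta_k\ge\Delta_k$ still holds. In both rows, $\varepsilon/h=D^{-k}$.

Let $\theta$ belong to one of these sets, and let $\theta'$ satisfy (16). The value $a/|s-p_j|$ is unchanged for $k-2\le j\le n$. Using $j=k-2$, we obtain

$$\Big|\frac{a'}a-1\Big|\le\frac{\Delta_k}{2\ell_{k-2}}=\frac{\ell_{k-3}}2.$$

For $j\le k-3$, the distance $|s-p_j|$ is at least $\ell_{k-3}$, and its relative change is at most $\Delta_k/(2\ell_{k-3})\le\ell_{k-3}/2$. So $a/|s-p_j|$ changes by at most $2A$. By (3),

$$|M_{\theta'}(p_j)-M_\theta(p_j)|\le C\qquad(j\le n).\tag{18}$$

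Also, $\theta'$ lies in $\Theta_1=\Omega\times[1/2,2A]$.

Let $\Lambda(z\mid\theta)$ be the likelihood of the $n$ readings, and let $\tilde\Lambda(z\mid\theta)$ be the likelihood with sensor variance $2\sigma^2$. Both are set to zero if $p_j=s$ for some $j\le n$. From $(v-t)^2\le2v^2+2t^2$ and (18), we get $\Lambda(z\mid\theta)\le C^n\tilde\Lambda(z\mid\theta')$. Lemma 4 therefore gives

$$\int_{E^{(i)}}\Lambda(z\mid\theta)\,d\theta\le C^kD^{-k}\int_{\Theta_1}\tilde\Lambda(z\mid\theta)\,d\theta.$$

Integrate over $z$ and use $\int\tilde\Lambda\,dz\le1$. This yields $\mathbb P(G_k\setminus G_{k+1})\le(C/D)^k$, with $C$ independent of $D$ and $\beta$. Choose $D$ so that these bounds, for $k\ge4$, sum to at most $\delta/2$.

It remains to control the first four steps. Let $1=\varepsilon_0\ge\varepsilon_1\ge\dots\ge\varepsilon_4>0$. If $|p_i-s|\ge\varepsilon_{j-1}$, the mean of $z_i$ lies in $[0,A/\varepsilon_{j-1}]$. The supremum of the Gaussian densities with these means has integral at most $C/\varepsilon_{j-1}$. Bounding each factor of the likelihood by this supremum gives, for $j\le4$,

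$$\mathbb P\big(|p_i-s|\ge\varepsilon_i\text{ for }i<j,\ |p_j-s|<\varepsilon_j\big)\le C\varepsilon_{j-1}^{-(j-1)}\varepsilon_j^3.$$

Choose $\varepsilon_1,\dots,\varepsilon_4$ in turn so that each bound is at most $\delta/8$. Finally, increase $\beta$ until $\ell_1\le\varepsilon_4$. Then $\mathbb P(G_4^c)\le\delta/2$. ∎

**Remark 3.** Fix $\delta<1/2$. For every policy there is a plume on which, with probability at least $1-\delta$, the agent needs at least $\log_\lambda\log(1/\varepsilon)-\log_\lambda\beta$ steps to come within $\varepsilon$ of the source. Theorem 2(a) matches this up to an additive constant depending on $\delta$, provided $\varepsilon\ge C\rho/\sqrt\delta$.

### B. Optimality of the Mean-Square Rates

Three standard inequalities will be used [16, Ch. 2].

- Pinsker's inequality states that $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$.
- Data processing gives $\mathrm{KL}(\mathbb P_0\|\mathbb P)\ge\mathbb P_0(E)\log(1/\mathbb P(E))-\log2$ for every event $E$.
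- If two sources are $\Delta$ apart and the laws of the observations are within total variation $1/2$, Le Cam's two-point bound gives $J_k\ge\Delta^2/16$ for one of them.

**Theorem 4.** *The following hold for every policy.*

*(a) For the plume (2) with only $s$ unknown, and any control errors satisfying Assumption 1, $\sup_{s\in S}J_k\ge ce^{-Ck}$ for all $k\ge1$.*

*(b) For the same plume and Gaussian control errors, also $\sup_{s\in S}J_k\ge c\rho^4k^{-4/3}$ for all $k\ge1$.*

*(c) If $\rho>0$ and the $w_k$ are uniform on $\{\rho/2\le|w|\le\rho\}$, then $\limsup_kk^{4/7}\sup_MJ_k>0$, where $M$ ranges over the fields satisfying Assumption 2.*

*Proof:* (a) Draw $s$ uniformly from $S$. Let $\mathbb P$ be the joint law of $s$ and the first $k$ steps, and let $\mathbb P_0$ be the same law when the readings are pure noise. Under $\mathbb P_0$, the positions are independent of $s$. Since $|x|^{-2}$ is locally integrable in $\mathbb R^3$,

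$$\mathrm{KL}(\mathbb P_0\|\mathbb P)=\frac1{2\sigma^2}\sum_{j\le k}\mathbb E_0M_\theta(p_j)^2\le Ck.$$

For a small constant $\eta>0$, the event $E=\{|\bar p_k-s|\ge\eta\}$ has $\mathbb P_0(E)\ge1/2$. Hence $\mathbb P(E)\ge ce^{-Ck}$, which proves (a).

(b) For a small constant $\eta\le1/2$, put $r=\eta\rho k^{-1/3}$. Choose $s,s'\in S$ at distance $\Delta=r^2\le r/2$. Modify both fields by setting them to zero on $\mathbb B(s,r)$.

Given the past, each position has density at most $C\rho^{-3}$. The modification therefore changes each law of the first $k$ steps by at most $Ck(r/\rho)^3=C\eta^3$ in total variation. Since $|\omega|<\kappa$, differentiation of (2) gives $|\nabla_sM_\theta(p)|\le C|p-s|^{-2}$. The divergence between the modified laws is thus at most

$$Ck\rho^{-3}\Delta^2\int_{|x|>r}|x|^{-4}dx\le Ck\rho^{-3}r^3=C\eta^3.$$

For small $\eta$, the original laws are within total variation $1/2$, and the two-point bound proves (b).

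(c) Suppose that $\sup_MJ_j\le j^{-4/7}$ for all large $j$, since otherwise there is nothing to prove. Fix an interior point $s$ of $S$ and take $M(p)=1/|p-s|$.

For small $r\le\rho/4$, choose $s'\in S$ at distance $\Delta=\min\{H,1\}r^2/2$ from $s$. Let $M'(p)=1/|p-s'|$ on $\mathbb B(s,r)$, and $M'=M$ elsewhere. Outside this ball, $\big|1/|p-s|-1/|p-s'|\big|\le2\Delta/r^2\le H$. So $M'$ satisfies Assumption 2 with source $s'$.

The two experiments coincide until the agent lands in $\mathbb B(s,r)$. Such a landing at step $j$ requires $|\bar p_j-s|\ge\rho/4$. Under $M$, its probability is therefore at most $C_\rho r^3\min\{1,J_j\}$, where $C_\rho$ may depend on $\rho$. For large $k$, the total variation distance over $k$ steps is at most $C_\rho r^3k^{3/7}$. This is at most $1/2$ when $r=\eta k^{-1/7}$ with $\eta$ small in terms of $\rho$. The two-point bound gives $\sup_MJ_k\ge\Delta^2/16$, which is a fixed positive multiple of $k^{-4/7}$. ∎

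**Remark 4.** Theorem 4(a) is consistent with doubly exponential convergence of trajectories. Exponentially rare runs, in which the source is found late, are enough to keep the mean-square error above $ce^{-Ck}$.

## V. Conclusion

For a three-dimensional point release, a single dual controller converges globally to the noise floor of the vehicle, without any assumption on the excitation of its trajectory. Its transient has the optimal order $\lambda$, where $\lambda^4=\lambda+1$. With isotropic Gaussian control errors, its excess mean-square error has the minimax order $\rho^4k^{-4/3}+e^{-\Theta(k)}$, uniformly in $\rho\in(0,1]$.

The upper bounds concern Algorithm 1 and do not assert that the gradient law of [4] has these rates. The release rate is eliminated and is not estimated. The numerical constants were chosen for the proofs and are too conservative for direct use on a vehicle. Optimal rates under step limits, positioning errors, sensor saturation or dropouts are left for future work.
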